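# Learning to Order Is Harder Than Learning to Compare

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn a ranking is to learn a classifier for pairs and then sort with it. We ask whether this, or any other efficient method, works in the model of Cohen, Schapire and Singer, where the learner combines ranking experts, commits to an ordering, and only then sees which pairs the user judges. Suppose that the majority vote of an unknown set of experts is a total order on every list and agrees with every judgment. The judgments are then easy to predict, and an exponential-time learner orders the lists with bounded total loss. Nevertheless, if learning with errors is subexponentially hard, no polynomial-time learner produces orderings that beat a random ordering by a constant. The same holds when the target sorts by a ratio of two linear functions. We then identify the classification problem to which ordering does reduce. Learning to order with weighted votes is possible in polynomial time if and only if intersections of halfspaces are PAC learnable. Learning to order with experts that may abstain but never err is possible in polynomial time if and only if DNF formulas are PAC learnable.

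## 1. Introduction

Consider a metasearch system. For each query it receives rankings from several search engines and must show the user a single list. Afterwards it learns something about a few pairs of pages, perhaps from clicks. It does not choose these pairs, and it does not know them when it builds the list.

Cohen, Schapire and Singer (1999) formalized this problem and proposed a solution in two stages: learn a weighted vote of the engines, or *ranking experts*, and then find an ordering that agrees well with the vote. Their analysis leaves two gaps. The learned vote is compared with the best single expert, although the purpose is to find a good combination. Also, their bound on the loss of the ordering has a term that measures its disagreement with the vote on all pairs, judged or not. The learning stage does not control this term.

Later reductions from ranking to classification (Balcan et al., 2008; Ailon & Mohri, 2008) remove the second gap when the feedback ranks or labels the entire list. They support the view that ordering is no harder than classifying pairs. Here we return to the original setting, in which the feedback is an arbitrary set of pairs.

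We study the most favorable case. Some combination of the experts is perfect: it has no cycles, and it agrees with all the feedback. If this combination were known, the second stage would be plain sorting. Can an efficient learner come close to it?

Our first result says that it cannot, under a standard lattice assumption. Every efficient learner misorders essentially half of the judged pairs, even when the target is a simple majority of complete rankings and is a total order on every list. The learner may represent its hypothesis in any way and may inspect the whole list before ordering it. On the same data, the Perceptron predicts all judgments correctly in all but polynomially many rounds.

Our second result determines the complexity of the noise-free problem exactly, with no assumption. Learning to order is polynomially equivalent to learning *intersections* of the predicates that compare pairs. Cycles are the reason: a cycle of pairs tells the learner that some pair on it is wrong, but not which one. For weighted votes, the equivalent problem is learning intersections of halfspaces. For experts that never err, it is learning DNF.

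Sec. 2 defines the model, and Sec. 3 records what is easy in it. The two results are proved in Secs. 4 and 5. Earlier work, including the sources of several ideas that we use, is discussed in Sec. 6.

## 2. Preliminaries

A *list* $X$ consists of $n$ instances and the opinions of $N$ ranking experts about them. Each expert ranks the instances, and may tie some or leave some unranked. For an ordered pair of distinct instances, let $x(u,v)\in\{-1,0,1\}^N$ record these opinions. Coordinate $i$ is $1$ if expert $i$ puts $u$ above $v$, is $-1$ if it puts $v$ above $u$, and is $0$ otherwise.

*Feedback* is a nonempty set $F$ of ordered pairs, where $(u,v)$ asserts that $u$ belongs above $v$. We call these the *judged* pairs, and we call $(X,F)$ an *example*. The loss of a total order $\rho$ is

$$\mathrm{Loss}(\rho,F)=\frac{|\{(u,v)\in F:\ \rho\text{ puts }v\text{ above }u\}|}{|F|}.$$

A uniformly random order has expected loss $1/2$.

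We consider three kinds of target.

* A *weighted vote* $w\in\mathbb R_{\ge0}^N$ prefers $u$ to $v$ if $w\cdot x(u,v)>0$. In the notation of Cohen et al., this says that $\mathrm{PREF}(u,v)>1/2$. The vote *explains* $(X,F)$ if its preference relation on $X$ is acyclic and contains $F$. A topological sort then has the largest possible agreement with the vote, and has loss zero.
* A *committee* $G\subseteq\{1,\dots,N\}$ prefers $u$ to $v$ if some member does. It explains $(X,F)$ if this relation is acyclic and contains $F$. In other words, there is a true order that no member contradicts, and every judgment is asserted by some member.
* A set $G$ of odd size is a *perfect majority* for $(X,F)$ if all experts give total orders, and the majority relation of $G$ is transitive and contains $F$.

The last two are special cases of the first, with weights in $\{0,1\}$.

In the *on-line* model, each round has the learner receive a list, output a total order, and then receive the feedback. The learner may be randomized. It is *efficient* if round $t$ takes time polynomial in $n$, $N$ and $t$.

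In the *PAC* model, the learner receives independent examples from a distribution, all of whose examples are explained by one unknown target. With probability at least $2/3$ it must output a *ranker*, that is, any circuit mapping lists to total orders, whose expected loss is at most $\varepsilon$. It is efficient if its time is polynomial in $n$, $N$ and $1/\varepsilon$. Repetition and validation reduce the failure probability as usual.

## 3. Learning to Compare

Neither predicting the judgments nor gathering enough data is difficult.

**Theorem 1** *Fix a sequence of examples that have a common perfect majority $G$.*

*(a) An efficient on-line linear classifier orients all judged pairs correctly in all but $N^2$ rounds.*

*(b) An on-line learner that uses exponential time outputs total orders with expected total loss at most $N\ln2$.*

**Proof:** For (a), start with $w=0$. After any round in which some judged pair has $w\cdot x\le0$, add one such $x$ to $w$. Every judged pair satisfies $\mathbf 1_G\cdot x\ge1$, and both $\|x\|^2$ and $\|\mathbf 1_G\|^2$ are at most $N$. The Perceptron bound (Novikoff, 1962) allows at most $N^2$ updates.

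For (b), keep the odd sets that are perfect majorities for all past examples and are transitive on the current list. Follow a uniformly random one. If a fraction $f_t$ of these sets has positive loss in round $t$, then that fraction is discarded. Since $G$ survives, $\sum_t f_t\le-\sum_t\ln(1-f_t)\le\ln 2^N$. $\square$

## 4. Learning to Order is Hard

### 4.1 The Assumption and the Result

We use the learning with errors (LWE) problem of Regev (2009). A secret $s$ is uniform in $\{0,1\}^k$. A sample is $(a,\ a\cdot s+\xi \bmod q)$, where $a$ is uniform in $\mathbb Z_q^k$ and $\xi$ is independent noise.

**Subexponential LWE assumption.** *There are a constant $\alpha\in(1/2,1)$, odd moduli $5\le q\le k^{O(1)}$, and integer noise distributions with $|\xi|\le q/10$ for which the following holds. Circuits of size $2^{k^\alpha}$, given as many samples as they can read, distinguish them from uniform pairs only with advantage $o(1)$.*

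The *polynomial* LWE assumption says the same about circuits of polynomial size. The usual noise is a discrete Gaussian with its negligible tail removed. Binary secrets are essentially as hard as uniform secrets in a dimension smaller by a logarithmic factor (Brakerski et al., 2013). For suitable parameters the best known attacks take time $2^{k^{1-o(1)}}$.

**Theorem 2** *Assume subexponential LWE. Fix $\varepsilon>0$, a polynomial $T$, and an efficient on-line learner. For arbitrarily large $N$ there is a distribution on examples, with $N$ experts and $n\le N$ instances, such that:*

*(a) one set $G$ is a perfect majority for every example in its support;*

*(b) on $T(N)$ independent examples, the learner's expected total loss is at least $(\frac12-\varepsilon)T(N)$.*

In particular, no efficient learner guarantees total loss at most $c\cdot\mathrm{OPT}+\mathrm{poly}(n,N)\,T^{1-\delta}$, for any $c$ and any constant $\delta>0$. Here OPT is the loss of the best weighted vote followed by an exact second stage. The theorem also rules out efficient PAC learning to any constant loss below $1/2$, since a PAC learner can be trained on a small initial fraction of the rounds.

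The plan is to let each list encrypt a bit that determines which pairs are judged. There is an obstacle. A vote cannot decrypt reliably, because votes are halfspaces and halfspaces are learnable. The target must therefore be transitive, and right on every judged pair, without being able to decrypt on each pair.

We encrypt a bit $\beta$ by adding $\beta(q-1)/2$ to the last coordinate of an LWE sample. Write the resulting ciphertext as $(a,b)$, with all entries in $[-\frac{q-1}2,\frac{q-1}2]$, and define its *phase* to be the real number

$$z=\frac{b-a\cdot s}{q}.$$

The phase is an affine function of $s$ whose coefficients are public. It satisfies

$$|z|\le k,\qquad |z-i/2|\le1/5\ \text{ for some integer } i\equiv\beta \pmod 2. \tag{1}$$

### 4.2 From Polynomials to Experts

The following lemma lets us describe targets by polynomials in the secret. Since $s$ is binary, we take all polynomials to be multilinear.

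**Lemma 3** *Fix $n,k,D,K$. Let $M$ be the number of monomials of degree at most $D$ in $k$ variables, and let $N=n(n-1)MK+1$. There are odd sets $G_s\subseteq\{1,\dots,N\}$, one for each $s\in\{0,1\}^k$, with the following property.*

*Given polynomials $C_{uv}=-C_{vu}$ of degree at most $D$, with integer coefficients of absolute value at most $K$, one can compute in time $\mathrm{poly}(N)$ a list of $N$ total orders on $\{1,\dots,n\}$ such that, for every $s$ and all $u\ne v$,*

$$\sum_{i\in G_s}x_i(u,v)=2C_{uv}(s)+\mathrm{sgn}(u-v).$$

*In particular, if $C_{uv}(s)$ has the sign of $S_u-S_v$ for real scores $S_1,\dots,S_n$, then the majority of $G_s$ is the total order by score, with ties broken by index.*

**Proof:** We use the device of McGarvey (1953). The two orders

$$u>v>r_1>\dots>r_{n-2}\qquad\text{and}\qquad r_{n-2}>\dots>r_1>u>v$$

give two votes to $u$ over $v$ and cancel on all other pairs.

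Create two experts for each pair $u<v$, each monomial $\mu$, and each $j\in\{1,\dots,K\}$. Let $c$ be the coefficient of $\mu$ in $C_{uv}$. If $j\le|c|$, the two experts give two votes to $u$ over $v$ when $c>0$, and to $v$ over $u$ when $c<0$. Otherwise they report an order and its reverse. Put them in $G_s$ exactly when $\mu(s)=1$. One more expert orders by index and belongs to every $G_s$. The identity follows by summing. The last claim holds because $C_{uv}(s)$ is an integer. $\square$

### 4.3 A Single Cycle

A simple construction already rules out accurate learning, under the weaker assumption.

**Theorem 4** *Assume polynomial LWE. Then there is no efficient PAC learner for ordering, even for distributions that have a perfect majority.*

**Proof:** The instances are the $n=4k+2$ integers $j$ with $-2k-1\le j\le2k$. Join them in a directed cycle by the edges $(j,j+1)$ and $(2k,-2k-1)$. Choose a uniform bit $\beta$ and encrypt it, obtaining a phase $z$. The feedback consists of the $n/2$ edges that start at some $j\equiv\beta\pmod2$.

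Put $t_j=(2j+1)/4$ and define the scores

$$S_j=\frac1{t_j-z}.$$

The score decreases along every edge of the cycle except the one with $t_j<z<t_{j+1}$. By (1), that edge has $j\not\equiv\beta$, so it is not judged. The difference $S_i-S_j$ has the sign of $(j-i)(4q)^2(t_i-z)(t_j-z)$. This is a quadratic polynomial in $s$ with integer coefficients of polynomial size. Lemma 3 turns it into a list with $\mathrm{poly}(k)$ experts, for which $G_s$ is a perfect majority. Building the list does not require $s$.

An efficient learner would find a ranker with loss at most $1/(2n)$. If the LWE samples are replaced by uniform pairs, however, the list is independent of $\beta$. Every order violates an edge of the cycle, so every ranker then has expected loss at least $1/n$. Training the learner and estimating its loss on fresh examples distinguishes the two cases. $\square$

### 4.4 Many Long Cycles

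To force loss near $1/2$, we replace the cycle by a graph in which every order violates nearly half of the edges. The graph must have no short cycles.

**Lemma 5** *For every $\varepsilon\in(0,1)$ there is an integer $\Delta$ such that the following holds for all large $R$. There are disjoint sets $A,B$ of size $m=(2\Delta)^R$ and nonempty edge sets $E_0\subseteq A\times B$ and $E_1\subseteq B\times A$ such that:*

*(a) the graph $E_0\cup E_1$ has out-degrees at most $\Delta$ and no directed cycle of length at most $R$;*

*(b) every total order $\rho$ satisfies $\mathrm{Loss}(\rho,E_0)+\mathrm{Loss}(\rho,E_1)\ge1-\varepsilon$.*

**Proof:** Let $c=\lceil3/\varepsilon\rceil$ and $\Delta=3c^3$. Each vertex chooses $\Delta$ out-neighbors on the other side, uniformly and independently.

Fix an ordered partition of the vertices into $c$ equal blocks. Let $\mu_i$ and $\nu_i$ be the fractions of $A$ and of $B$ in block $i$. Since $\mu_i+\nu_i=2/c$, we have $\sum_i\mu_i\nu_i\le1/c$. The expected number of edges that point to a strictly higher block is

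$$m\Delta\Big(1-\sum_i\mu_i\nu_i\Big)\ge m\Delta(1-1/c).$$

By Hoeffding's inequality, the actual number is below $m\Delta(1-2/c)$ with probability at most $e^{-m\Delta/c^2}$. There are at most $c^{2m}$ partitions, and every total order can be cut into such blocks. So with probability $1-o(1)$, every total order violates at least $m\Delta(1-2/c)$ edges.

The expected number of directed cycles of length $r$ is at most $\Delta^r$. The expected number of repeated edges is at most $\Delta^2$. Hence, with probability at least $1/2$, deleting at most $2(R+1)\Delta^R\le m$ edges removes all repetitions and all cycles of length at most $R$. After the deletions, every order still violates at least $m\Delta(1-3/c)$ edges. Each of $E_0,E_1$ is nonempty and has at most $m\Delta$ edges, which gives (b). $\square$

### 4.5 A Score That Survives Failed Decryption

Fix $\theta$ with $1/2<\theta<\alpha$, let $R=\lceil k^\theta\rceil$, and take the graph of Lemma 5. Its $n=2^{O(R)}$ vertices are the instances. Throughout, $k$ is large and constants may depend on $\varepsilon$.

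To generate an example, choose a uniform bit $\beta$ and let $F=E_\beta$. Give each vertex $v$ its own independent encryption of $\beta$, with phase $z_v$. The score of $v$ will have two parts. The first decrypts when $|z_v|$ is small, and pushes $v$ up or down accordingly. The second orders the remaining vertices along the edges of the graph, which is correct for either value of $\beta$.

For the first part, define

$$\psi(z)=\prod_{j=0}^{4R-1}5\big((2j+1)^2-16z^2\big).$$

Suppose that $z$ satisfies (1) and $|z|\le2R$. Then $|z|$ is within $1/5$ of $i/2$ for some $i\equiv\beta$ with $0\le i\le4R$. Exactly $i$ factors of $\psi(z)$ are negative, and every factor has absolute value at least $1$. Also, each factor has absolute value at most $80k^2\le k^3$ whenever $|z|\le k$. Thus

$$(-1)^\beta\psi(z_v)\ge1\ \text{ if }|z_v|\le2R,\qquad\text{and}\qquad|\psi(z_v)|\le k^{12R}\ \text{ always.} \tag{2}$$

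For the second part, let $O_v=(z_v/R)^2$. The *weight* of a directed path is the product of $O_v$ over its vertices. Let $H_v$ be the total weight of the paths that start at $v$ and have between $1$ and $R$ vertices. Let $W_v$ be the contribution of those with exactly $R$ vertices. By Lemma 5(a), no walk of this length repeats a vertex. Splitting off the first vertex gives

$$H_u=O_u\Big(1+\sum_{v:\,u\to v}(H_v-W_v)\Big), \tag{3}$$

where every term $H_v-W_v$ is nonnegative. We also have $0\le H_v\le R\Delta^Rk^{2R}\le k^{3R}$.

Let $\sigma_v=1$ on $A$ and $\sigma_v=-1$ on $B$, and let $p=\lceil9R\log_2k\rceil$. The score is

$$S_v=H_v+\sigma_v\,\frac{k^{4R}\,\psi(z_v)}{1+O_v^{\,p}}. \tag{4}$$

The denominator switches decryption off before it becomes unreliable. Call an example *good* if $W_v\le1/2$ for all $v$.

**Lemma 6** *In a good example, $S_u>S_v$ for every $(u,v)\in E_\beta$.*

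**Proof:** Put $J_v=(-1)^\beta k^{4R}\psi(z_v)/(1+O_v^{\,p})$. For $(u,v)\in E_\beta$ we have $\sigma_u=(-1)^\beta=-\sigma_v$, so

$$S_u-S_v=H_u-H_v+J_u+J_v.$$

Every vertex $y$ has $J_y\ge-1/8$. Indeed, if $|z_y|\le2R$ then $J_y>0$ by (2). Otherwise $O_y^{\,p}>4^p\ge k^{18R}$, and (2) gives $|J_y|\le k^{-2R}$.

If $|z_u|\le R$, then $O_u\le1$ and $J_u\ge k^{4R}/2$. Hence $S_u-S_v\ge k^{4R}/2-k^{3R}-1/8>0$.

If $|z_u|>R$, then $O_u>1$, and (3) gives $H_u\ge1+H_v-W_v\ge H_v+1/2$. Hence $S_u-S_v\ge1/2-1/4>0$. $\square$

**Lemma 7** *For every secret $s$, an example fails to be good with probability at most $\exp(-\Omega(R\,k^{2\theta-1}))$.*

**Proof:** Suppose that every path with $R$ vertices satisfies $\sum|z_v|\le R^2/(2\Delta)$, where the sum is over the path. By the inequality of arithmetic and geometric means, each such path has weight at most $(2\Delta)^{-2R}$. At most $\Delta^R$ of them start at any vertex, so the example is good.

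Now fix one path, and write $Y_v=(a_v\cdot s)/q$. We have $|z_v|\le|Y_v|+1/2$. So if the path violates the bound, then $\sum\pm Y_v>R^2/(4\Delta)$ for one of the $2^R$ choices of signs. The vertices of the path are distinct. Each signed sum is therefore a sum of at most $Rk$ independent terms of mean zero, each lying in an interval of length $1$. Hoeffding's inequality and a union bound show that the failure probability is at most

$$n\,\Delta^R\,2^R\exp\Big(-\frac{R^3}{8\Delta^2k}\Big).$$

The factor in front is $2^{O(R)}$, while $R^2/k\ge k^{2\theta-1}\to\infty$. $\square$

### 4.6 Completing the Proof

**Proof of Theorem 2:** Write $S_v=P_v/Q_v$, where

$$Q_v=1+O_v^{\,p}>0,\qquad P_v=H_vQ_v+\sigma_vk^{4R}\psi(z_v).$$

These are polynomials in $s$ of degree at most $D=2R+2p=O(R\log k)$. Multiply both by $(qR)^D$, which makes their coefficients integers. The sum of the absolute values of the coefficients is submultiplicative, and it is at most $k$ for each $z_v$. It is therefore $k^{O(D)}$ for $P_v$ and $Q_v$. The polynomial

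$$C_{uv}=P_uQ_v-P_vQ_u$$

has degree at most $2D$, has coefficients bounded by $k^{O(D)}$, and has the sign of $S_u-S_v$.

Lemma 3 converts these polynomials into a list with $N=2^{O(R\log^2k)}$ experts, where $N\ge n$. The whole list is computed from the ciphertexts in time $\mathrm{poly}(N)$, without knowledge of $s$. By Lemma 6, $G_s$ is a perfect majority for every good example.

Consider the following distinguisher. It turns its samples into $T(N)$ examples and runs the learner on them. It then picks a random round and a random judged pair from that round, and accepts if the learner misordered the pair. Its acceptance probability is the learner's expected average loss. Its size is $2^{O(k^\theta\log^2k)}<2^{k^\alpha}$.

If the samples are uniform, each bit $\beta$ is independent of its list and of all earlier rounds. By Lemma 5(b), the acceptance probability is then at least $(1-\varepsilon)/2$. By the assumption, it is at least $(1-\varepsilon)/2-o(1)$ on LWE samples. Fix a secret $s$ for which this bound holds.

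Finally, condition the distribution on the example being good. This gives part (a). By Lemma 7, it changes the distribution of the entire sequence by at most

$$T(N)\exp(-\Omega(Rk^{2\theta-1}))=\exp\big(O(R\log^2k)-\Omega(Rk^{2\theta-1})\big)=o(1)$$

in total variation. Part (b) follows. $\square$

The proof is unchanged if the feedback is a single random edge of $E_\beta$. It also applies when instances are described by feature vectors.

**Corollary 8** *The lower bound of Theorem 2 holds when each instance is a vector $\phi\in\mathbb Z^N$ with entries bounded by $\mathrm{poly}(N)$, and all judgments agree strictly with one score $(w\cdot\phi)/(w'\cdot\phi)$, where $w,w'\in\{0,1\}^N$ and the denominators are positive.*

**Proof:** Let $\phi$ list the coefficients of $P_v$ and of $Q_v$, padded with zeros. Let $w$ and $w'$ hold the values of the monomials at $s$ in the respective positions, and zeros elsewhere. $\square$

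Comparisons by such a score are halfspaces in the products of the two instances' features, so linear programming learns them. For a linear score, linear programming also yields a ranker. One division is enough to separate the two tasks.

## 5. The Classification Problem Behind Ordering

Ordering does not reduce to classifying pairs. We now show which classification problem it does reduce to. Below, "PAC learnable" means learnable under every distribution on $\{0,1\}^d$, with arbitrary circuits as hypotheses, in time polynomial in $d$, the inverse error, and the number of halfspaces or terms.

**Theorem 9**

*(a) There is an efficient PAC learner for ordering with weighted votes if and only if intersections of halfspaces are PAC learnable.*

*(b) There is an efficient PAC learner for ordering with committees if and only if DNF formulas are PAC learnable.*

We prove both parts together. A *basic predicate* is a halfspace in case (a) and a disjunction of literals in case (b). An intersection of disjunctions is a CNF formula, and learning CNF is equivalent to learning DNF by complementation. If $x(u,v)$ is encoded by the indicator vectors of its positive and negative coordinates, then "the target prefers $u$ to $v$" is a basic predicate of $x(u,v)$.

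The *gap* of a Boolean test $g$ between distributions $\mathcal D_+$ and $\mathcal D_-$ is $\mathbb E_{\mathcal D_+}g-\mathbb E_{\mathcal D_-}g$. Some of our tests use auxiliary samples and coins. If such a test has expected gap at least $4\gamma$, then a random setting of the auxiliary data has gap at least $2\gamma$ with probability at least $2\gamma$. Sampling and validation therefore find a deterministic test with gap at least $\gamma$, using $\mathrm{poly}(1/\gamma)$ trials.

### 5.1 From Ordering to Intersections

**Lemma 10** *An efficient PAC learner for ordering yields a PAC learner for intersections of basic predicates.*

**Proof:** Let the target be $h_1\wedge\dots\wedge h_m$. By boosting (Schapire, 1990), it suffices to obtain an inverse polynomial advantage over $1/2$ under every distribution. Let $\mathcal D_+$ and $\mathcal D_-$ be the distributions of positive and negative examples. We may assume that both labels have probability at least $1/3$, since otherwise a constant hypothesis suffices. Some $h=h_j$ rejects a draw from $\mathcal D_-$ with probability at least $1/m$, and $h$ accepts every draw from $\mathcal D_+$.

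Encode $y\in\{0,1\}^d$ as $x=(y,-y,1,-1)$ in case (a), and as $x=(y,\mathbf 1-y)$ in case (b). Then $h$ has the form $w\cdot x>0$ with $w\ge0$ in the first case, and the form "$x_i=1$ for some $i\in G$" in the second.

Build a list whose instances form a directed cycle of length $n\ge3$. Place a positive example on a uniformly random edge, and make that edge the feedback. Place independent negative examples on the other edges. For each edge and coordinate $i$, create an expert that ranks only the two ends of that edge. It votes forward, votes backward, or ties them, according to whether $x_i$ is $1$, $-1$ or $0$.

Give every edge a copy of $w$, or of $G$. The resulting target prefers an edge in the forward direction exactly when $h$ accepts its example, and it has no preference on other pairs. The judged edge is forward. So the target is acyclic, and explains the example, as soon as $h$ rejects one of the negative examples. This fails with probability at most $(1-1/m)^{n-1}$.

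Run the ordering learner with $\varepsilon=1/(4n)$. It uses $M=\mathrm{poly}(nd)$ examples. Choose $n=O(m\log(2md))$ so that $(1-1/m)^{n-1}\le1/(100nM)$. With probability above $1/2$, the learner returns a ranker whose loss on our lists is at most $1/(2n)$.

To test a point $y$, place it on a random edge, fill the other edges with negative examples, and accept if the ranker respects the edge of $y$. A positive $y$ is accepted with probability at least $1-1/(2n)$. For a negative $y$, its position is independent of the list, and every order violates some edge. So it is accepted with probability at most $1-1/n$.

We thus obtain a deterministic test with gap at least $\gamma=1/(8n)$. If the probability of a positive label is within $\gamma/4$ of $1/2$, this test has accuracy at least $1/2+\gamma/4$. Otherwise a constant hypothesis does. Validation selects a weak hypothesis from these candidates. $\square$

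### 5.2 From Intersections to Ordering

The converse needs a way to exploit the knowledge that some points in a sample are negative, without knowing which.

**Lemma 11** *Suppose that intersections of basic predicates are PAC learnable. Let $\mathcal D_+,\mathcal D_-$ be distributions on $\{0,1\}^d$. Suppose that some basic predicate $h$ always accepts under $\mathcal D_+$, and rejects with probability at least $\kappa$ under $\mathcal D_-$. From samples one can find, with probability $1-\delta$ and in time $\mathrm{poly}(d,1/\kappa,\log(1/\delta))$, a test with gap at least $\gamma$. Here $\gamma\le\kappa$ is a known quantity with $\gamma=\Omega(\kappa/\log(2d/\kappa))$.*

**Proof:** Form labeled $\ell$-tuples as follows. With probability $1/2$, draw from $\mathcal D_+^{\,\ell}$ and use label $1$. Otherwise draw from $\mathcal D_-^{\,\ell}$ and use label $0$. Except with probability $(1-\kappa)^\ell$, the label equals $h(y_1)\wedge\dots\wedge h(y_\ell)$.

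The assumed learner reaches error $1/8$ from $M=\mathrm{poly}(d\ell)$ examples. Choose $\ell=O(\kappa^{-1}\log(2d/\kappa))$, with $\ell\ge1/\kappa$, so that $M(1-\kappa)^\ell\le1/100$. After repetition and validation we have a hypothesis with error at most $1/4$ on our labels. Its gap between $\mathcal D_+^{\,\ell}$ and $\mathcal D_-^{\,\ell}$ is at least $1/2$.

To test a single point, put it in a uniformly random position of a tuple, with draws from $\mathcal D_+$ before it and draws from $\mathcal D_-$ after it. The gaps of the $\ell$ positions telescope, so the expected gap is at least $1/(2\ell)$. Fixing the auxiliary data gives $\gamma=1/(8\ell)$. $\square$

Replace each feedback set by one uniformly random member $e$. This preserves the expected loss of every ranker. The algorithm of Figure 1 learns a *forecast* $\pi(e\mid X)$ of which ordered pair will be the feedback, and orders each list so as to respect the likely pairs.

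---

**Algorithm Forecast-and-Order**

**Parameters:** $\tau=\varepsilon/(4n^2)$, $\kappa=\varepsilon\tau/4$, $\gamma$ from Lemma 11, and $\eta=\gamma/2$.

**Let** $\pi(\cdot\mid X)$ be uniform on the ordered pairs.

**Repeat:**

1. Call $e$ *heavy* in $X$ if $\pi(e\mid X)\ge\tau$. Define the ranker $\rho$ to sort the heavy pairs topologically if they are acyclic, and to use a fixed order otherwise.
2. Estimate the loss of $\rho$ to within $\varepsilon/8$. If the estimate is at most $7\varepsilon/8$, **return** $\rho$.
3. Let $\mathcal D_+$ be the true distribution of $(X,e)$. Let $\mathcal D_-$ have the same distribution of $X$, with $e$ drawn from $\pi(\cdot\mid X)$. Form two tests:
   * $g_1(X,e)=1$ if and only if $\rho$ violates $e$ on $X$;
   * $g_2$, obtained by running the algorithm of Lemma 11, within its time bound, on the two distributions of $x(e)$.
4. Estimate both gaps to within $\gamma/4$, and let $g$ be the test with the larger estimate.
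5. Multiply $\pi(e\mid X)$ by $(1+\eta)^{g(X,e)}$, and renormalize for each $X$.

---

Figure 1: Reducing ordering to learning intersections.

**Lemma 12** *If intersections of basic predicates are PAC learnable, then Forecast-and-Order is an efficient PAC learner for ordering.*

**Proof:** We bound the number of iterations by a polynomial, assuming that all estimates are accurate and that Lemma 11 succeeds whenever its hypothesis holds. A union bound then justifies these assumptions. Any ranker returned has loss at most $\varepsilon$.

Consider an iteration that does not return, so that $\rho$ has loss greater than $3\varepsilon/4$. There are two cases.

Suppose that the heavy pairs contain a cycle with probability at most $\varepsilon/4$. When they are acyclic, $\rho$ violates only light pairs, and these have total forecast probability at most $n^2\tau=\varepsilon/4$. So $\mathbb E_{\mathcal D_-}g_1\le\varepsilon/2$, and $g_1$ has gap at least $\varepsilon/4\ge\gamma$.

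Suppose instead that they contain a cycle with probability greater than $\varepsilon/4$. The target is acyclic, so it fails to prefer some pair on each such cycle. It therefore rejects a pair from $\mathcal D_-$ with probability at least $\varepsilon\tau/4=\kappa$. It accepts every pair from $\mathcal D_+$. By Lemma 11, $g_2$ has gap at least $\gamma$.

In either case, the chosen test $g$ has gap at least $\gamma/2=\eta$. Consider the potential $\Phi=\mathbb E_{\mathcal D_+}[-\ln\pi(e\mid X)]$. Step 5 changes it by

$$
\begin{aligned}
&-\ln(1+\eta)\,\mathbb E_{\mathcal D_+}g+\mathbb E_X\ln\Big(1+\eta\sum_e\pi(e\mid X)\,g(X,e)\Big)\\
&\qquad\le-\Big(\eta-\frac{\eta^2}2\Big)\mathbb E_{\mathcal D_+}g+\eta\,\mathbb E_{\mathcal D_-}g\ \le\ -\frac{\eta^2}2 .
\end{aligned}
$$

The potential starts below $2\ln n$ and is never negative. There are therefore at most $4\eta^{-2}\ln n$ updates.

To evaluate the forecast on a list, keep its table of $n(n-1)$ values and replay the updates in order. Each test needs only the list and the current table. Thus each iteration adds a polynomial amount to the size of the ranker. $\square$

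Lemmas 10 and 12 prove Theorem 9. They also show that Theorem 2 needs a hardness assumption, short of a major breakthrough: its conclusion implies that intersections of halfspaces are not PAC learnable.

## 6. Related Work

Cohen et al. (1999) proved that finding the order that agrees best with a given vote is NP-complete. That result concerns votes with cycles. It does not apply when the target is transitive, and it leaves open whether a different learner could avoid the problem.

Balcan et al. (2008) and Ailon and Mohri (2008) showed that sorting with a pairwise classifier increases its loss by at most a constant factor. Their losses count all pairs of the list, or all pairs with different labels, or all pairs weighted by position. Theorem 2 shows that no efficient reduction of this kind extends to arbitrary feedback. Score-based methods (Joachims, 2002; Freund et al., 2003) avoid the second stage by fitting a linear score. Corollary 8 shows that their tractability does not extend to ratios of linear scores.

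Earlier obstacles to ranking involve noisy feedback. On a fixed set of instances, pairs can be predicted efficiently with low regret against the best permutation (Hazan, Kale, & Shalev-Shwartz, 2012), although finding that permutation is NP-hard. Without noise a fixed set is easy, since the learner can sort the past judgments topologically. Alon, Moran and Moran (2026) study the number of counterexamples needed in that setting. Kanade and Steinke (2014) connect regret against the best ranking of sleeping experts to agnostic learning of disjunctions, and hence to DNF. We know of no earlier noise-free separation between comparing and ordering in the model studied here, and of no earlier equivalence like Theorem 9.

Several ingredients of Sec. 4 come from the study of halfspaces. Klivans and Sherstov (2009) expressed lattice decryption as an intersection of quadratic threshold functions, and Theorem 4 arranges such functions into a total order. Decoding by a low-degree polynomial on the typical range is used by Daniely (2016), and with lattice assumptions by Diakonikolas et al. (2022) and Tiegel (2023). In those works, failures of decoding become label noise. The path sums in (4) are what remove this noise while keeping the target transitive. Clearing positive denominators to obtain a threshold polynomial follows Beigel, Reingold and Spielman (1995).

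The one-sided condition of Lemma 11 is close to the reliable learning of Kalai, Kanade and Mansour (2012), who observed that reliable learning of conjunctions would give a learner for DNF. Packing many examples into one conjunction appears in the work of Daniely and Shalev-Shwartz (2016). Improving a model until no available test distinguishes it from the truth is the method of Trevisan, Tulsiani and Vadhan (2009). By Theorem 9(b), the conditional hardness results for DNF (Daniely & Shalev-Shwartz, 2016; Daniely & Vardi, 2021) carry over to committees.

## 7. Conclusions

We studied whether a combination of ranking experts can be learned efficiently from arbitrary preference judgments, when the learner must commit to an ordering. Under a lattice assumption it cannot, even if a simple majority of the experts is a perfect total order and the judgments are easy to predict. We also showed, unconditionally, that the noise-free problem is equivalent to learning intersections of halfspaces for weighted votes, and to learning DNF for committees.

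The difficulty lies in not knowing which pairs will be judged. A pairwise classifier can be right on every judged pair and still have many cycles through the others. General guarantees for efficient learners must therefore restrict either the target or the way feedback is selected.

Two questions remain open. The lists in Theorem 2 are long and their feedback is sparse, and we do not know the complexity of the problem for lists of three instances. Also, Lemma 10 uses targets that leave most pairs tied. We do not know whether the equivalence of Theorem 9(a) persists when the target must be a total order.
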